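\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal Welfare Guarantees With Common Values]{Optimal Welfare Guarantees for Unit-Demand Auctions With Single-Crossing Common Values}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that $m$ goods are auctioned to $n$ buyers, each of whom wants one good and observes one signal per good. The valuations of a good are nonnegative, nondecreasing in all signals about it, and single crossing for every pair of buyers. Any one good can then be sold efficiently, and Ciupan showed how to sell all of them efficiently for a class of linear valuations. We determine how much welfare can be guaranteed without linearity or separability. Among ex post incentive compatible auctions, which may use lotteries and leave goods unsold, the best worst-case ratio of optimal to realized welfare is asymptotic to $\sqrt{\min(n,m)/2}$. If $n\geq m$, it is within $1$ of $\sqrt{m/2}$. The upper bounds come from selling lottery tickets at generalized Vickrey prices. A loss of order $\sqrt m$ can be unavoidable even for symmetric buyers whose valuations are a private value plus a pure common value.
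\end{abstract}

\maketitle

\section{Introduction}

Let $N$ be a set of $n\geq2$ buyers and $M$ a set of $m\geq2$ goods. For every good $K$, buyer $i$ privately observes a signal $s_{iK}$ in a set $\mathcal S_{iK}\subseteq\mathbb R$. We write $s_K=(s_{1K},\dots,s_{nK})$ for the signals about good $K$, and $s$ for the profile of all signals. Good $K$ is worth $v_{iK}(s_K)\geq0$ to buyer $i$, so values are common, or interdependent. The functions $v_{iK}$ are known to the auction designer. Except in Section 5, buyers have \emph{unit demand}: a set of goods is worth as much as the best good in it. Utility is value minus payment, and buyers are risk neutral.

We make two assumptions on the valuations of each good.
\begin{enumerate}
\item[(M)] \emph{Monotonicity.} Every $v_{iK}$ is nondecreasing in each of its $n$ arguments.
\item[(SC)] \emph{Single crossing.} For all $i\neq j$, each of the inequalities $v_{iK}\geq v_{jK}$ and $v_{iK}>v_{jK}$, if true, remains true when $s_{iK}$ alone is increased.
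\end{enumerate}
For differentiable valuations on intervals, (SC) follows from the usual condition
\begin{equation}\label{strict}
\frac{\partial v_{iK}}{\partial s_{iK}}>\frac{\partial v_{jK}}{\partial s_{iK}}\quad\mbox{whenever } i\neq j\mbox{ and } v_{iK}=v_{jK}.
\end{equation}
It also follows from \emph{strong single crossing}, which asks that $v_{iK}-v_{jK}$ be nondecreasing in $s_{iK}$. Here are two examples, both with nonnegative signals.

\emph{Example 1.} The goods are paintings, and $s_{iK}$ measures how much buyer $i$ likes painting $K$. An owner also cares about the resale value, which is proportional to the total interest in the painting:
\[
v_{iK}(s_K)=s_{iK}+\lambda\sum_{j\in N}s_{jK},\qquad\lambda\geq0 .
\]

\emph{Example 2.} Personal enjoyment levels off, and a resale market opens only when there is enough interest:
\begin{equation}\label{resale}
v_{iK}(s_K)=u(s_{iK})+g\Big(\sum_{j\in N}s_{jK}\Big),
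\end{equation}
where $u\geq0$ is increasing and concave, and $g\geq0$ is nondecreasing and convex.

In both examples the resale value is the same for every owner, so for $n\geq m$ it has no bearing on the best assignment. For $n\geq m$, Example 1 has an efficient auction \cite{ciupan}. We will see that in Example 2 almost all of the welfare can be out of reach.

An \emph{auction} maps reported signals to payments and to a lottery over allocations. Goods may remain unsold. The auction is \emph{truthful} if truthful bidding is an ex post equilibrium: at every profile $s$, if the others report their signals, each buyer maximizes his expected utility by reporting his own. The expectation is over the lottery only. By the revelation principle, a bound on truthful auctions also applies to ex post equilibria of other bidding formats. An auction is \emph{individually rational} if every buyer has nonnegative expected utility under truthful bidding.

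The welfare of an allocation is the sum of the buyers' valuations of what they receive. Let $W^*(s)$ be the largest possible welfare at $s$, and let $W(s)$ be the expected welfare of an auction under truthful bidding. The \emph{ratio} of the auction is the least $\rho\in[1,\infty]$ such that
\[
W(s)\geq W^*(s)/\rho\quad\mbox{for every profile } s .
\]
The \emph{best ratio} for given valuations is the infimum of the ratios of truthful auctions. Let $\rho(n,m)$ be the supremum of the best ratio over all signal sets and all unit-demand valuations satisfying (M) and (SC). Our main result is the following.

\begin{theorem}\label{main}
Let $n,m\geq2$ and $q=\min(n,m)$. Then
\[
\sqrt{q/2}-1<\rho(n,m)<\sqrt{q/2}+1+\tfrac12\ln q .
\]
If $n\geq m$, the logarithmic term can be omitted. If $n\geq m+\sqrt{2m}$, then
\[
\sqrt{m/2}<\rho(n,m)<\sqrt{m/2}+1 .
\]
The upper bounds are achieved by individually rational auctions with nonnegative payments. The lower bounds put no restriction on payments.
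\end{theorem}

Section 2 recalls earlier results and the prices used to sell a single good. Section 3 constructs the auctions. Section 4 proves the lower bounds, and shows that under (M) and (SC) no guarantee is possible without lotteries. Section 5 obtains a ratio of order $\sqrt m$ for subadditive buyers.

\section{Efficient auctions and earlier guarantees}

With private values, the mechanism of Vickrey, Clarke and Groves \cite{vickrey,clarke,groves} has ratio $1$. With common values and one good, single crossing again permits efficiency, as shown by Maskin \cite{maskin} and by Dasgupta and Maskin \cite{dm}. For this it suffices to impose \eqref{strict} at ties for the highest valuation, whereas (SC) concerns all pairs of buyers. Ausubel \cite{ausubel} gave a generalized Vickrey auction for several identical units.

With multidimensional signals, efficiency is generically impossible, by Jehiel and Moldovanu \cite{jm}; see \cite{jmmz,bikh} for the scope of ex post implementation. Ciupan \cite{ciupan} found an exception in the unit-demand model above. His auctions are efficient when $n\geq m$ and
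\[
v_{iK}(s_K)=w_i(s_{iK})+\sum_{j\neq i}f_j(s_{jK}),
\]
where the $w_i$ and $f_i$ are linear and $w_i'>\max(0,f_i')$. He asked what can be done for nonlinear valuations, and for more goods than buyers. Theorem \ref{main} gives the worst-case answer to both questions for monotone valuations.

The closest quantitative work is by Eden, Feldman, Fiat, Goldner and Karlin \cite{effgk}. They obtain ratio $4$ in combinatorial auctions, without single crossing, when valuations are separable and submodular over signals. Their Appendix A shows that strong single crossing does not prevent a constant loss with two unit-demand buyers and two goods. Eden, Feldman, Talgam-Cohen and Zviran \cite{eftz} study equilibria of simultaneous auctions with one signal per good, under further restrictions on how information is spread among buyers. Ito and Parkes \cite{ip} obtain ratio $\sqrt m$ for single-minded buyers. For one good, \cite{effg} and \cite{feldman} give guarantees when single crossing is relaxed. For unit-demand buyers under (M) and (SC) alone, we know of no earlier lower bound that grows with the size of the market, and of no upper bound of smaller order than the trivial $\min(n,m)$.

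We will need the generalized Vickrey prices in the following form. For each good $K$, order the buyers by decreasing valuation, breaking ties in favor of the smaller index. Let $r_{iK}$ be the rank of buyer $i$ and let $v_{(t)K}$ be the $t$-th highest valuation, with $v_{(t)K}=0$ for $t>n$. For $t\geq1$, put
\begin{equation}\label{price}
p^t_{iK}=\sup\{v_{iK}(s'_{iK},s_{-i,K}) : s'_{iK}\in\mathcal S_{iK},\ r_{iK}(s'_{iK},s_{-i,K})>t\},
\end{equation}
where $\sup\emptyset=0$. This is the price of being among the top $t$ buyers. It does not depend on the signals of buyer $i$.

\begin{lemma}\label{prices}
Assume (M) and (SC). If $r_{iK}>t$, then $v_{iK}\leq p^t_{iK}$. If $r_{iK}\leq t$, then $p^t_{iK}\leq v_{(t+1)K}\leq v_{iK}$.
\end{lemma}

\begin{proof}
The first claim follows by taking $s'_{iK}=s_{iK}$ in \eqref{price}. Suppose that $r_{iK}\leq t$. By (SC), a buyer who raises his signal stays ahead of everyone he was ahead of. Hence every $s'_{iK}$ appearing in \eqref{price} is smaller than $s_{iK}$. Writing $s'_K=(s'_{iK},s_{-i,K})$ and using (M), we get
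\[
v_{iK}(s'_K)\leq v_{(t+1)K}(s'_K)\leq v_{(t+1)K}(s_K)\leq v_{iK}(s_K).\qedhere
\]
\end{proof}

\section{Auctions of lottery tickets}

If every good is offered only to its top buyer, one buyer may win them all and use just one. We therefore divide each good into probability shares, as in \cite{hz}, and let several buyers qualify for them. A \emph{ticket of class $t$} for good $K$ is a chance $a_t$ of receiving $K$. It is available to the top $t$ buyers of $K$.

Fix sizes $a_1,a_2,\ldots\geq0$, finitely many of them nonzero, such that
\begin{equation}\label{supply}
\sum_t t\,a_t\leq1 .
\end{equation}
A \emph{purchase} is an array $y=(y_{Kt})$ with $0\leq y_{Kt}\leq a_t$ and $\sum_{K,t}y_{Kt}\leq1$. Fix a nonempty compact set $Y$ of permitted purchases, closed under replacing entries by zero. The \emph{ticket auction} is as follows.

\begin{enumerate}
\item \emph{Bidding.} Every buyer reports his $m$ signals. Valuations, ranks and the prices \eqref{price} are computed from the reports.
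\item \emph{Allocation.} Buyer $i$ is assigned a purchase $y^i$ which maximizes
\begin{equation}\label{utility}
\sum_{K,t}y_{Kt}\,(v_{iK}-p^t_{iK})
\end{equation}
among those $y\in Y$ for which $y_{Kt}=0$ whenever $t<r_{iK}$. Terms with $y_{Kt}=0$ are omitted from such sums. An allocation is drawn in which each buyer gets at most one good, and buyer $i$ gets good $K$ with probability $x_{iK}=\sum_ty^i_{Kt}$.
\item \emph{Payment.} Buyer $i$ pays $\sum_{K,t}y^i_{Kt}\,p^t_{iK}$.
\end{enumerate}

\begin{lemma}\label{ticket}
Under (M) and (SC), every ticket auction is well defined, truthful and individually rational, and its payments are nonnegative.
\end{lemma}

\begin{proof}
The prices that are paid are finite by Lemma \ref{prices}, and nonnegative. We have $\sum_Kx_{iK}\leq1$ by the definition of a purchase. At most $t$ buyers hold a ticket of class $t$ for a given good, so $\sum_ix_{iK}\leq1$ by \eqref{supply}. By the Birkhoff--von Neumann theorem \cite{birkhoff}, a nonnegative matrix whose row and column sums are at most $1$ is a convex combination of matrices of partial matchings. Thus the required lottery exists.

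Suppose that all buyers other than $i$ bid truthfully. Whatever buyer $i$ reports, he faces the same prices and receives some $y\in Y$. His expected utility is \eqref{utility}, evaluated at the true valuations. Replace $y_{Kt}$ by zero whenever his true rank for $K$ exceeds $t$. By Lemma \ref{prices}, this does not decrease \eqref{utility}. The resulting purchase is one of those over which the auction maximizes when he bids truthfully, so truthful bidding is a best response. Finally, $0\in Y$ gives individual rationality.
\end{proof}

It remains to choose the sizes and the set $Y$. Both auctions below work for all $n,m\geq2$, and each gives the bound in Theorem \ref{main} in its own range.

\subsection{There are at least as many buyers as goods}

\emph{Auction 1} is the ticket auction with
\[
D=\lceil\sqrt{2m}\rceil,\qquad \frac1\eta=\max\Big\{\frac{D(D+1)}2,\ m+D-1\Big\},
\]
and with $a_t=\eta$ for $t\leq D$ and $a_t=0$ for $t>D$. A buyer may hold tickets of class $D$ for any number of goods, but tickets of classes $1,\dots,D-1$ for only one good. The choice of $\eta$ gives \eqref{supply}, and ensures that any such holding has total probability at most $1$.

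Tickets for which a buyer qualifies have nonnegative utility, and those of class $D$ do not restrict his other choices. We may therefore break ties so that $y^i_{KD}=\eta$ whenever $r_{iK}\leq D$.

\begin{theorem}\label{upperm}
Under (M) and (SC), Auction 1 has ratio at most $1/(\eta D)$, which is less than $\sqrt{m/2}+1$.
\end{theorem}

\begin{proof}
Fix $s$, and let $\mu$ be a set of pairs $(i,K)$ forming a welfare-maximizing matching. The tickets of class $D$ for good $K$ contribute $\eta\sum_{t\leq D}v_{(t)K}$ to the expected welfare.

The other tickets of buyer $i$ contribute at least the utility that he derives from them, since prices are nonnegative. If $(i,K)\in\mu$, he could have taken the tickets of classes $r_{iK},\dots,D-1$ for good $K$. By Lemma \ref{prices},
\[
W(s)\geq\eta\sum_{(i,K)\in\mu}\Bigg(\sum_{t=1}^Dv_{(t)K}+\sum_{t=r_{iK}}^{D-1}\big(v_{iK}-v_{(t+1)K}\big)\Bigg).
\]
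Consider one bracket, and put $r=r_{iK}$. If $r\geq D$, the second sum is empty and the first is at least $Dv_{iK}$. If $r<D$, the bracket equals
\[
\sum_{t=1}^rv_{(t)K}+(D-r)v_{iK}\geq Dv_{iK}.
\]
Therefore $W(s)\geq\eta D\,W^*(s)$. Since $\sqrt{2m}\leq D<\sqrt{2m}+1$,
\[
\frac1{\eta D}=\max\Big\{\frac{D+1}2,\ 1+\frac{m-1}D\Big\}<\sqrt{m/2}+1.\qedhere
\]
\end{proof}

Let us run Auction 1 with three buyers and two goods $A,B$, so that $D=2$ and $\eta=\frac13$. Take Example 2 with $u(x)=x$ and $g(x)=\max(x-8,0)$, and let $s_A=(5,3,1)$ and $s_B=(4,1,2)$. The valuations are $(6,4,2)$ for $A$ and $(4,1,2)$ for $B$. Buyers 1 and 2 get the tickets of class 2 for $A$, and buyers 1 and 3 get those for $B$. In all four cases the price \eqref{price} is $1$. Buyer 1 also qualifies for class 1, with $p^1_{1A}=3$ and $p^1_{1B}=2$. As $6-3>4-2$, he takes this ticket for $A$. The expected welfare is $\frac13(6+6+4+4+2)=\frac{22}3$, and the optimum is $8$.

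\subsection{There are more goods than buyers}

When goods are plentiful, a buyer no longer has room for a sizable ticket on each of them. Instead we let him choose freely, and add classes of cheaper tickets so that the buyers' utility alone is large. Mixing Vickrey auctions with different numbers of winners in order to leave utility to the buyers is an idea of Hartline and Roughgarden \cite{hr}.

Now let $D=\lceil\sqrt{2n}\rceil$, so that $D\leq n$, and put
\[
\frac1\eta=\max\Big\{\frac{D(D+1)}2+D\ln\frac nD,\ n+D-1\Big\},
\]
\[
c_t=\begin{cases}\eta(D+1-t)&\mbox{if } 1\leq t\leq D,\\ \eta D/t&\mbox{if } D\leq t\leq n,\\ 0&\mbox{if } t>n.\end{cases}
\]
\emph{Auction 2} is the ticket auction with $a_t=c_t-c_{t+1}$ in which every purchase is permitted. Note that $\sum_{t\geq k}a_t=c_k$. Condition \eqref{supply} holds because $\sum_tta_t=\sum_tc_t$ and $\sum_{D<t\leq n}1/t\leq\ln(n/D)$.

\begin{theorem}\label{uppern}
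Under (M) and (SC), Auction 2 has ratio at most $1/(\eta D)$, which is less than $\sqrt{n/2}+1+\frac12\ln n$.
\end{theorem}

\begin{proof}
Fix $s$ and an optimal matching $\mu$. We describe a trial purchase for every buyer. For the good that $\mu$ assigns to him, if any, he takes all tickets for which he qualifies. For each good that $\mu$ assigns to somebody else, he takes the tickets of classes $t\geq D$ for which he qualifies. The total probability is at most $c_1+(n-1)c_D=\eta(D+n-1)\leq1$. Hence $W(s)$ is at least the total utility of the trial purchases.

Fix $(i,K)\in\mu$ and let $\gamma_k=v_{(k)K}-v_{(k+1)K}\geq0$. By Lemma \ref{prices}, a ticket of class $t$ for $K$ gives a buyer of rank $r\leq t$ a utility of at least
\[
a_t\big(v_{(r)K}-v_{(t+1)K}\big)=a_t\sum_{k=r}^t\gamma_k .
\]
Add these bounds over all trial tickets for $K$, and consider the coefficient of $\gamma_k$ for $r_{iK}\leq k\leq n$. The top $k$ buyers qualify for all classes $t\geq k$, and buyer $i$ is one of them. He contributes $c_k$, and each of the other $k-1$ contributes $c_{\max(k,D)}$. The numbers $c_t$ were chosen so that
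\[
c_k+(k-1)\,c_{\max(k,D)}=\eta D .
\]
All other coefficients are nonnegative, so the tickets for $K$ give utility at least $\eta D\sum_{k\geq r_{iK}}\gamma_k=\eta Dv_{iK}$. Summing over $\mu$ gives $W(s)\geq\eta D\,W^*(s)$. Finally,
\[
\frac1{\eta D}=\max\Big\{\frac{D+1}2+\ln\frac nD,\ 1+\frac{n-1}D\Big\}<\sqrt{n/2}+1+\tfrac12\ln n.\qedhere
\]
\end{proof}

\section{Limits on all truthful auctions}

We may restrict attention to auctions that give each buyer at most one good. Indeed, replace every bundle by its best good according to the reported signals. This preserves welfare and utility under truthful bidding, and cannot raise the utility of a false report. Let $x_{iK}(s)$ be the probability that buyer $i$ receives good $K$ at $s$.

\begin{lemma}\label{compare}
Let the profiles $s,s'$ differ only in the signals of buyer $i$, and put $\Delta_A=v_{iA}(s'_A)-v_{iA}(s_A)$. Suppose that $\Delta_K>0$ and $|\Delta_A|\leq\eps\Delta_K$ for all $A\neq K$. Then every truthful auction satisfies $x_{iK}(s)\leq x_{iK}(s')+2\eps$.
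\end{lemma}

\begin{proof}
Adding the two incentive constraints between $s$ and $s'$ cancels the payments and gives $\sum_A\Delta_A\big(x_{iA}(s')-x_{iA}(s)\big)\geq0$. The terms with $A\neq K$ sum to at most $2\eps\Delta_K$.
\end{proof}

If $D$ different buyers can reach the same profile $s'$ in this way, then on average they receive $K$ with probability at most $1/D+2\eps$ at the profiles they come from. This is the argument used in \cite{effg} for one good without single crossing. Under single crossing, one good alone causes no loss, because a rival who wants it as much can take it. Our plan is to make the same few buyers the rivals for all goods. Unit demand then prevents them from making up the loss.

Fix integers $D\geq2$ and $T>D$, and let $n=m+D-1$. A \emph{configuration} is an $n\times m$ matrix $z$ of nonnegative integers with rows of two kinds. The row of a \emph{collector of $A$} has a $1$ in column $A$ and zeros elsewhere. The row of a \emph{dealer} has only positive entries.
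\begin{enumerate}
\item A configuration is \emph{calm} if every good has exactly one collector and every column sum is less than $T$. There are then $D-1$ dealers.
\item It is a \emph{$K$-boom} if good $K$ has no collector and column sum $T+1$, while every other good has exactly one collector and column sum $T$. There are then $D$ dealers.
\end{enumerate}
For calm $z$, let $i(z,K)$ be the collector of $K$. There is exactly one way to change his row so as to obtain a $K$-boom. We call this boom $z^K$. Put
\[
\kappa=\frac1D\binom T{D-1}\Big/\binom{T-2}{D-1},
\]
and note that $\kappa\to1/D$ as $T\to\infty$.

\begin{lemma}\label{count}
Fix $K$. For every $K$-boom $z'$, let $\xi_1(z'),\dots,\xi_n(z')$ be nonnegative numbers with sum at most $1$. Then the average of $\xi_{i(z,K)}(z^K)$ over all calm $z$ is at most $\kappa$.
\end{lemma}

\begin{proof}
The pair $(z^K,i(z,K))$ determines $z$. So the sum of $\xi_{i(z,K)}(z^K)$ over calm $z$ is at most the number of $K$-booms.

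To count configurations, choose the collectors first and then the dealers' entries in each column. In a calm configuration these entries are $D-1$ positive integers with sum at most $T-2$. In a $K$-boom they are $D$ positive integers, with sum $T+1$ in column $K$ and $T-1$ in the other columns. The numbers of calm configurations and of $K$-booms are therefore
\[
\frac{n!}{(D-1)!}\binom{T-2}{D-1}^m\qquad\mbox{and}\qquad\frac{n!}{D!}\binom{T-2}{D-1}^{m-1}\binom T{D-1}.
\]
The second number is $\kappa$ times the first.
\end{proof}

\subsection{Valuations are a private value plus a common value}

We first return to Example 2. These valuations satisfy strong single crossing, and they are symmetric across buyers and goods. A buyer's signal also has the same effect on all of his rivals.

\begin{theorem}\label{symmetric}
Let $m\geq2$ and $n\geq m+\sqrt m$. There are a smooth concave $u\geq0$ with $u'>0$, and a smooth convex nondecreasing $g\geq0$, such that the best ratio for the valuations \eqref{resale}, with signals in $[0,\infty)$, exceeds $\frac12\sqrt m$.
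\end{theorem}

\begin{proof}
Let $D=\lceil\sqrt m\rceil$. We use $m+D-1$ buyers, and hold the signals of any others at zero. Let $u(x)=(1+\eps)x/(x+\eps)$, so that $u(0)=0$, $u(1)=1$ and $u<1+\eps$. Choose $g$ with $g=0$ on $[0,T]$ and $g(T+1)=(1+\eps)/\eps$. Regard configurations as signal profiles, and fix a truthful auction.

At a calm $z$ the common value of every good is zero. Hence $W^*(z)\geq m$, and
\[
W(z)\leq(1+\eps)(D-1)+\sum_Kx_{i(z,K),K}(z).
\]
When the collector of $K$ moves from $z$ to $z^K$, his valuation of $K$ rises by at least $(1+\eps)/\eps$. His other valuations rise by at most $1+\eps$. By Lemmas \ref{compare} and \ref{count}, the average of $W(z)$ over calm $z$ is at most
\[
(1+\eps)(D-1)+m(\kappa+2\eps).
\]
This bound does not depend on the auction. As $T\to\infty$ and $\eps\to0$, it tends to $D-1+m/D<2\sqrt m$.
\end{proof}

\subsection{Valuations are arbitrary}

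To reach the constant in Theorem \ref{main}, we arrange that on average only half of the dealers value the goods appreciably. The $D$ buyers interested in a good will be placed in an order, and only the dealers ahead of the collector will have a high valuation. The difficulty is that, by (SC), no buyer may fall in this order when he raises his signal. We meet it by storing the order in the signals of the \emph{other} buyers, using the standard device of additive secret sharing.

\begin{theorem}\label{sharp}
Let $m\geq2$, $D=\lceil\sqrt{2m}\rceil$ and $n=m+D-1$. There are positive valuations satisfying (M) and (SC) whose best ratio exceeds $\sqrt{m/2}$. The signal sets may be taken to be intervals, and the valuations to be smooth, to have positive partial derivatives, and to satisfy \eqref{strict}.
\end{theorem}

\begin{proof}
\emph{Step 1: Titles.} Give the dealers of a configuration distinct \emph{titles} from $\{1,\dots,D\}$. In a calm configuration $z$, one title $t(z)$ is vacant. In passing to $z^K$, the new dealer takes that title. Calm configurations and booms can both be titled in $D!$ ways, and $(z^K,i(z,K))$ still determines $z$. So Lemma \ref{count} holds for titled configurations, which we use from now on. The average of $t(z)-1$ over calm $z$ is $(D-1)/2$.

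\emph{Step 2: Labels.} For every set $Q$ of $D$ buyers, identify the bijections $Q\to\{1,\dots,D\}$ with the elements of the cyclic group $\mathbb Z/D!\mathbb Z$, in any fixed way. A \emph{label} is a function from the $D$-element subsets of $N$ to this group. If each buyer $j\notin Q$ has a label $\ell_j$, these labels determine the bijection
\begin{equation}\label{share}
\pi_Q=\sum_{j\notin Q}\ell_j(Q).
\end{equation}
The sum is nonempty, since $n-D=m-1\geq1$.

We label the collectors of each configuration. In a boom, a labelling is \emph{admissible} if $\pi_Q$ gives every dealer his title, where $Q$ is the set of dealers. In a calm $z$, let $Q_A$ consist of the dealers and the collector of $A$. A labelling is admissible if, for every good $A$, the bijection $\pi_{Q_A}$ gives every dealer his title, and hence gives the collector $t(z)$.

Let $i=i(z,K)$. The condition on $Q_K$ does not involve $\ell_i$, and it is exactly the admissibility condition for $z^K$. For $A\neq K$, the condition on $Q_A$ determines $\ell_i(Q_A)$ from the other labels. The sets $Q_A$ are distinct, so every admissible labelling of $z^K$ extends to the same positive number of admissible labellings of $z$. We conclude:
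\begin{enumerate}
\item[($*$)] Erasing $\ell_i$ from a uniformly random admissible labelling of $z$ gives a uniformly random admissible labelling of $z^K$.
\end{enumerate}

\emph{Step 3: Signals and valuations.} Let $L$ be the number of labels, and identify the labels with $0,\dots,L-1$. Every signal set is $\{0,\dots,2L+T\}$. A labelled configuration defines the profile
\[
s_{jA}=\begin{cases}\ell_j&\mbox{if $j$ collects a good other than $A$},\\ L+\ell_j&\mbox{if $j$ collects $A$},\\ 2L+z_{jA}&\mbox{if $j$ is a dealer}.\end{cases}
\]

All goods have the same valuation functions. We define them for an arbitrary vector $w=(w_1,\dots,w_n)$ of signals about one good. Let $Q(w)=\{j:w_j\geq L\}$. The signals of the buyers outside $Q(w)$ can be read as labels. If $|Q(w)|=D$, they determine $\pi_{Q(w)}$ through \eqref{share}, and we set $b_i(w)=D+1-\pi_{Q(w)}(i)$ for $i\in Q(w)$. In all other cases $b_i(w)=0$. The \emph{score} of buyer $i$ is
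\[
\sigma_i(w)=2D\min(w_i,L)+b_i(w).
\]
If exactly one buyer $j$ has $L\leq w_j<2L$, let $\theta(w)=\sigma_j(w)$. Otherwise let $\theta(w)=0$. Put $h(x)=0$ for $x<L$ and $h(x)=\max(1,x-2L)$ for $x\geq L$, so that $h(s_{jA})=z_{jA}$ in the profiles above. Let
\[
e(w)=\sum_j\min(w_j,2L)+(L+1)\max\Big(0,\ \sum_jh(w_j)-T\Big).
\]
Fix $0<\eps<1$ and a smooth $G:\mathbb R\to(0,1+\eps)$ with $G'>0$, $G(0)=1$ and $G(-1)<\eps$. For a large $\Lambda>2+2/\eps$, define
\begin{equation}\label{hard}
v_i(w)=\Lambda^{e(w)}\,G\big(\sigma_i(w)-\theta(w)\big).
\end{equation}

To check (SC), raise $w_i$ by one. If $w_i$ was at least $L$, no score changes. Otherwise the first term of $\sigma_i$ rises by $2D$, while $b_i$ and $b_j$ each change by at most $D$. Thus $\sigma_i-\sigma_j$ is nondecreasing in $w_i$, and it has the same sign as $v_i-v_j$.

To check (M), note that $e$ is nondecreasing, and that the scores and $\theta$ depend only on the numbers $\min(w_j,2L)$. A unit increase in a signal which changes $\sigma_i-\theta$ therefore raises $e$ by at least $1$. Since $G(\sigma_i-\theta)$ takes finitely many positive values, (M) holds for large $\Lambda$.

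\emph{Step 4: Welfare.} Let $s$ be the profile of a calm $z$ with an admissible labelling. For every good $A$,
\[
e(s_A)=E:=2L(D-1)+L+\sum_j\ell_j ,
\]
where the labels of all collectors are added as integers. Moreover, $Q(s_A)=Q_A$ and $\theta(s_A)$ is the score of the collector of $A$. He values $A$ at $\Lambda^E$, so $W^*(s)\geq m\Lambda^E$.

The $t(z)-1$ dealers with titles below $t(z)$ value every good at less than $(1+\eps)\Lambda^E$. By admissibility, the remaining dealers have scores at most $\theta(s_A)-1$, and so do the collectors of other goods. They value $A$ at less than $\eps\Lambda^E$. Thus every auction satisfies
\begin{equation}\label{calm}
\frac{W(s)}{W^*(s)}\leq\frac1m\Big(t(z)-1+n\eps+\sum_Kx_{i(z,K),K}(s)\Big).
\end{equation}

Fix $K$, let $i=i(z,K)$, and let $s'$ be the profile of $z^K$ with the label $\ell_i$ erased. It differs from $s$ only in the signals of buyer $i$. For $A\neq K$ we have $e(s'_A)=E':=E+2L-\ell_i>E$. Good $K$ has no collector and has column sum $T+1$, so $e(s'_K)=E'-L+(L+1)=E'+1$ and $\theta(s'_K)=0$. In the notation of Lemma \ref{compare},
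\[
\Delta_K\geq(\Lambda-2)\Lambda^{E'}\qquad\mbox{and}\qquad|\Delta_A|\leq2\Lambda^{E'}<\eps\Delta_K\quad\mbox{for }A\neq K .
\]
Hence $x_{iK}(s)\leq x_{iK}(s')+2\eps$ in every truthful auction.

Now choose a calm $z$ uniformly, and then an admissible labelling uniformly. Let $\xi_j(z')$ be the average of $x_{jK}$ over the admissible labellings of the $K$-boom $z'$. By ($*$) and Lemma \ref{count}, the expectation of $x_{i(z,K),K}(s)$ is at most $\kappa+2\eps$. By \eqref{calm}, there is a profile at which
\[
\frac{W(s)}{W^*(s)}\leq\frac{D-1}{2m}+\kappa+\Big(2+\frac nm\Big)\eps .
\]
This bound does not depend on the auction. As $T\to\infty$ and $\eps\to0$, it tends to
\[
\frac{D-1}{2m}+\frac1D<\frac1{\sqrt{2m}}+\frac1{\sqrt{2m}}=\sqrt{2/m}.
\]
This proves the theorem for finite signal sets.

\emph{Step 5: Smooth valuations.} Let $\psi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Given $w\in[0,2L+T]^n$, round its coordinates independently, rounding $w_j$ up with probability $\psi(w_j-\lfloor w_j\rfloor)$. Extend $e$, $\theta$ and the scores by taking expectations. The extensions are smooth. The properties of unit increases found in Step 3 give
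\[
\partial_i(\sigma_i-\sigma_j)\geq0\qquad\mbox{and}\qquad|\partial_j(\sigma_i-\theta)|\leq C\,\partial_je\qquad\mbox{for all } i,j,
\]
with a constant $C>0$ independent of $\Lambda$. For $0<\delta\leq1$, replace \eqref{hard} by
\[
v_i(w)=\Lambda^{e(w)+\delta\sum_jw_j}\,G\big(\sigma_i(w)+\delta w_i-\theta(w)\big).
\]
The argument of $G$ stays in a compact interval independent of $\Lambda$ and $\delta$. Choose $\Lambda$ so large that $\ln\Lambda\geq C\max(\ln G)'$ on this interval. Then $\partial_j\ln v_i\geq\delta\ln\Lambda>0$. If $i\neq j$ and $v_i=v_j$, the two arguments of $G$ agree, and $\partial_i\ln v_i-\partial_i\ln v_j\geq\delta(\ln G)'>0$. This is \eqref{strict}.

As $\delta\to0$, the new valuations converge to \eqref{hard} at the finitely many profiles used in Step 4. The strict inequalities $|\Delta_A|<\eps\Delta_K$ persist, and \eqref{calm} holds up to an error which tends to zero uniformly over auctions. So the conclusion persists for small $\delta$.
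\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds follow from Lemma \ref{ticket}, with Theorem \ref{upperm} if $n\geq m$ and Theorem \ref{uppern} if $n<m$.

We may add worthless goods, and buyers whose valuations are all zero, to the market of Theorem \ref{sharp}. This preserves (M) and (SC), and it does not lower the best ratio. Hence $\rho(n,m)>\sqrt{m'/2}$ whenever
\[
2\leq m'\leq m\qquad\mbox{and}\qquad m'+\lceil\sqrt{2m'}\rceil-1\leq n .
\]
If $n\geq m+\sqrt{2m}$, take $m'=m$. In general, if $q\geq8$, take $m'=q+1-\lceil\sqrt{2q}\rceil$. Then
\[
m'/2>q/2-\sqrt{q/2}\geq\big(\sqrt{q/2}-1\big)^2 .
\]
If $q<8$, then $\sqrt{q/2}-1<1\leq\rho(n,m)$.
\end{proof}

\subsection{Signals are one-dimensional and independent}

Suppose that each buyer has a single signal which serves for all goods, as in \cite[Appendix A]{effgk}. This only restricts the possible profiles and reports, so the auctions of Section 3 still apply. For general valuations, the order of the loss is unchanged, even if the designer cares only about expected welfare under a known product prior.

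\begin{theorem}\label{binary}
Let $n=m\geq2$, and let each buyer have one signal $s_i\in\{0,1\}$. There are valuations satisfying (M) and strong single crossing, and a prior under which the signals are independent and identically distributed, such that every truthful auction has $\mathbb E\,W<\frac2{\sqrt m}\,\mathbb E\,W^*$.
\end{theorem}

\begin{proof}
Identify both $N$ and $M$ with $\mathbb Z/m\mathbb Z$. Let $D=\lceil\sqrt m\rceil$, $S=\{j:s_j=1\}$ and $\phi(S)=\sum_{j\in S}j$. For a large $H$, put
\[
v_{iK}=\begin{cases}0&\mbox{if }|S|<D-1,\\ \mathbf 1[\,i\in S\mbox{ or }K=\phi(S)+i\,]&\mbox{if }|S|=D-1,\\ 1+s_i+H\cdot\mathbf 1[\,|S|>D\mbox{ or }K=\phi(S)\,]&\mbox{if }|S|\geq D.\end{cases}
\]
These valuations satisfy (M). To check strong single crossing, we may ignore the term involving $H$, which is common to all buyers. If $i$ joins a set of size $D-2$ or $D-1$, his valuation then rises by at least $1$, and every other by at most $1$. If he joins a larger set, only his valuation rises. If he joins a smaller set, nothing changes.

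Let $|S|=D-1$. Giving good $\phi(S)+i$ to each buyer $i$ shows that $W^*=m$. For $i\notin S$, Lemma \ref{compare} applies to $S$, $S\cup\{i\}$ and the good $\phi(S\cup\{i\})$, with $\eps=2/(H+1)$. Each set of size $D$ has only one such good to allocate. Hence the average of $W$ over sets of size $D-1$ is at most
\[
D-1+\binom mD\Big/\binom m{D-1}+2m\eps\leq D-1+\frac mD+2m\eps .
\]
This is less than $2\sqrt m$ for large $H$. Fix such an $H$, and let each signal equal $1$ with probability $p$. Sets of size less than $D-1$ have zero welfare, valuations are bounded, and $\Pr(|S|\geq D)/\Pr(|S|=D-1)\to0$ as $p\to0$. A small enough $p$ therefore works for all truthful auctions.
\end{proof}

\subsection{Lotteries are not allowed}

Our auctions are randomized, and under (M) and (SC) this cannot be avoided.

\begin{theorem}\label{deterministic}
For every $H\geq3$ there are valuations satisfying (M) and (SC), with two buyers and two goods, for which every deterministic truthful auction has ratio at least $H/2$.
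\end{theorem}

\begin{proof}
Let $v_{1B}=s_{1B}\in\{H,2H\}$ and $v_{2B}=0$. The pair $(v_{1A},v_{2A})$ is given by
\[
\begin{array}{c|ccc}
&s_{2A}=0&s_{2A}=1&s_{2A}=2\\ \hline
s_{1A}=0&(0,1)&(0,1)&(0,1)\\
s_{1A}=1&(0,H^2)&(H^3-1,H^3)&(H^3-1,H^3)\\
s_{1A}=2&(H^3+1,H^3)&(H^3+1,H^3)&(H^4,H^3+1)
\end{array}
\]
Both (M) and (SC) hold. Write a profile as $(s_{1A},s_{2A},s_{1B})$, and suppose that a deterministic truthful auction has ratio less than $H/2$.

The ratio forces the auction to give $B$ to buyer 1 at $(0,1,H)$, to give $A$ to buyer 2 at $(1,0,H)$, and to give $A$ to buyer 1 at $(2,2,2H)$. By Lemma \ref{compare} with $\eps=0$, buyer 2 receives $A$ at $(1,1,H)$ and does not receive it at $(2,1,2H)$. At the latter profile $A$ cannot remain unsold, so it goes to buyer 1.

Fix $s_{2A}=1$. Let $p_B$ and $p_A$ be the payments of buyer 1 at $(0,1,H)$ and $(2,1,2H)$, and let $U$ be his utility at $(1,1,H)$. He does not receive $A$ there, so he could also obtain $U$ at $(0,1,H)$ by misreporting. Truthfulness gives
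\[
H^3-1-p_A\leq U\leq H-p_B\qquad\mbox{and}\qquad H^3+1-p_A\geq2H-p_B .
\]
Together these imply $H\leq2$, a contradiction.
\end{proof}

\section{Buyers who want more than one good}

We now drop unit demand. The valuation $v_{i,S}(s)\geq0$ of a set $S\subseteq M$ may depend on all signals in any way, provided that $v_{i,\emptyset}=0$ and that valuations are \emph{subadditive}:
\[
v_{i,S\cup S'}(s)\leq v_{i,S}(s)+v_{i,S'}(s).
\]
The valuations of single goods, $v_{i,\{K\}}(s)=v_{iK}(s_K)$, still satisfy (M) and (SC). We require neither condition for larger sets.

Let $D=\lceil\sqrt m\rceil$. \emph{Auction 3} begins by placing each buyer, independently and uniformly, in one of $D$ groups. It then invites a set $R_K$ of buyers to each good $K$, using one of two rules.
\begin{enumerate}
\item[(a)] With probability $\frac{m/D}{D+m/D}$, it assigns distinct goods to the $D$ groups uniformly at random. Each group is invited to its good, and nobody is invited to the other goods.
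\item[(b)] Otherwise it invites one uniformly random group to each good, independently across goods.
\end{enumerate}
The auction then proceeds as follows.
\begin{enumerate}
\item \emph{Bidding.} Every buyer reports his signals. For $i\in R_K$, let $p_{iK}$ be the price \eqref{price} with $t=1$ and with ranks computed within $R_K$.
\item \emph{Allocation.} Let $X_i$ be the set of goods $K$ for which buyer $i$ ranks first in $R_K$. He receives a set $S\subseteq X_i$ maximizing $v_{i,S}-\sum_{K\in S}p_{iK}$, with ties broken in favor of larger sets.
\item \emph{Payment.} He pays $\sum_{K\in S}p_{iK}$.
\end{enumerate}

\begin{theorem}\label{subadditive}
Suppose that valuations are subadditive and that those of single goods satisfy (M) and (SC). Then Auction 3 is truthful and individually rational for every realization of the invitations, and its ratio is less than $2\sqrt m+1$.
\end{theorem}

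\begin{proof}
Fix the invitations and the true profile, and compute $X_i$ from the true signals. The proof of Lemma \ref{prices} applies to ranks within $R_K$. Any report gives buyer $i$ a set $S$ of goods to which he is invited, at prices that he cannot affect. By subadditivity,
\begin{equation}\label{drop}
v_{i,S}\leq v_{i,S\cap X_i}+\sum_{K\in S\setminus X_i}v_{iK},
\end{equation}
and $v_{iK}\leq p_{iK}$ for $K\in S\setminus X_i$. So he does at least as well with $S\cap X_i$, and truthful bidding is optimal. The empty set gives individual rationality.

Let $\beta_K$ be the expected highest valuation of $K$ within one fixed group, an empty maximum being zero. Let $W_a$ and $W_b$ be the expected welfare under the two rules. Under (a), a buyer is invited to only one good, and he takes it if he ranks first. Hence
\[
W_a=\frac Dm\sum_K\beta_K .
\]

For (b), let $(S_1,\dots,S_n)$ be an optimal allocation, and let $I_i$ be the set of goods in $S_i$ to which buyer $i$ is invited. For $K\in I_i$, the number $\max_{j\in R_K\setminus\{i\}}v_{jK}$ is at least $p_{iK}$ if $K\in X_i$, and at least $v_{iK}$ otherwise. He could take $I_i\cap X_i$, so by \eqref{drop} his utility is at least
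\[
v_{i,I_i}-\sum_{K\in I_i}\ \max_{j\in R_K\setminus\{i\}}v_{jK}.
\]
The invitations divide $S_i$ into $D$ parts, one for each group, and $I_i$ is a uniformly random part. Subadditivity gives $\mathbb E\,v_{i,I_i}\geq v_{i,S_i}/D$. The event $i\in R_K$ has probability $1/D$ and is independent of $R_K\setminus\{i\}$, so the subtracted sum has expectation at most $\sum_{K\in S_i}\beta_K/D$. Welfare is at least total utility, and therefore
\[
W_b\geq\frac1D\Big(W^*-\sum_K\beta_K\Big).
\]
It follows that $W^*\leq\frac mDW_a+DW_b=(D+\frac mD)W$, and $D+\frac mD<2\sqrt m+1$.
\end{proof}

Unit-demand valuations are subadditive. By Theorem \ref{main}, the order $\sqrt m$ is therefore optimal for this class whenever $n\geq m$.

\section{Conclusion}

For monotone valuations, single crossing makes it possible to sell any one good efficiently. With many goods and unit-demand buyers, the fraction of the optimal welfare that it guarantees in ex post equilibrium is asymptotic to $\sqrt{2/\min(n,m)}$. The functional form behind the efficient auctions of \cite{ciupan} is thus essential: without it, a loss of order $\sqrt m$ occurs even for symmetric buyers and a common value that has no bearing on the best assignment.

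Two questions remain. Our sharp constant concerns the class defined by (SC). Under strong single crossing and with $n\geq m+\sqrt m$, we have only placed the worst-case best ratio between $\frac12\sqrt m$ and $\sqrt{m/2}+1$. Also, all our lower bounds use ex post incentive constraints. We do not know how much welfare can be guaranteed in Bayesian equilibrium when buyers' signals are independent.

\end{document}
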